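# The effect of memory on the limit points and the complexity of derivative-free nonmonotone line search methods for nonlinear systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Methods of DF-SANE type solve $F(x)=0$ by backtracking along $\pm F(x)$. Their convergence theory allows them to stall at any *breakdown point*, where $F\neq0$ but $F^TJF=0$, with $J$ the Jacobian. We show that the memory of the line search controls which of these points can trap them. If $F$ is twice continuously differentiable and the iterates are bounded, every limit point with $F\neq 0$ satisfies a second-order condition in which $F^TJ^2F$ carries the coefficient $\beta+\beta^2m$. Here $\beta$ is the backtracking factor, $m=M-1$ for the maximum of the last $M$ values, and $m=\eta/(1-\eta)$ for averages with weight $\eta$. For both rules, this coefficient is sharp in the worst case over the admissible scalings of the direction. In particular, when the sufficient decrease constant is small and the range of scalings is wide enough, all runs solve a nonsingular symmetric indefinite linear system if and only if $\beta>1/(1+\sqrt{1+m})$. If the limit condition fails uniformly on a bounded level set, averaging with $\eta>0$ and geometrically decaying forcing terms gives an evaluation complexity of $\mathcal O(|\log(\epsilon)|)$. Without memory, the worst case under the same hypothesis is at least a power of $1/\epsilon$.

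**Keywords** Nonlinear systems of equations · Nonmonotone line search · Indefinite Jacobians · Worst-case complexity

## 1 Introduction

### 1.1 Motivation and Contributions

We consider the system $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^n$ has Jacobian $J$, and the merit function $f(x)=\frac12\|F(x)\|^2$. Grapiglia and Chorobura [3] studied a class of methods of the form $x_{k+1}=x_k-t_kF(x_k)$. The stepsize $t_k$, of either sign, is found by backtracking from a scaling $\sigma_k$ with a factor $\beta\in(0,1)$, until

$$f(x_k-tF(x_k))\le f(x_k)+\nu_k+\theta_k-\rho\,(t/\sigma_k)^2f(x_k).\tag{1}$$

The forcing terms $\theta_k>0$ are summable, and $\nu_k\ge0$ carries the memory of the line search. Write $f_k=f(x_k)$. The two standard choices, inspired by [4] and [12], are

$$\nu_k=\max_{0\le j\le\min\{k,M-1\}}f_{k-j}-f_k,\tag{MAX}$$

$$\nu_0=0,\qquad \nu_{k+1}=\eta_k\,(f_k+\nu_k+\theta_k-f_{k+1}),\qquad 0\le\eta_k\le\eta<1,\quad\eta_k\to\eta.\tag{AVG}$$

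Rule (MAX) gives DF-SANE [5], in the version with fixed $\beta$ used in [3]. Rule (AVG) includes N-DF-SANE [2] with constant weight $\eta$, for which $\eta_k=1-(1+\eta+\dots+\eta^{k+1})^{-1}$. We define the *memory* of these rules by

$$m=M-1\quad\text{for (MAX)},\qquad m=\frac{\eta}{1-\eta}\quad\text{for (AVG)}.\tag{2}$$

For $F(x)\neq0$ and $d=F(x)/\|F(x)\|$, let

$$H(x)=d^TJ(x)d,\qquad P(x)=d^TJ(x)^2d,\qquad Q(x)=d^T\nabla^2f(x)d.$$

For summable $\{\nu_k\}$, the analysis in [3] drives $\psi(x)=\|F(x)\|\min\{1,|H(x)|\}$ to zero. This measure also vanishes at the *breakdown points*, where $F\ne0$ and $H=0$. For an indefinite Jacobian, such points typically fill a hypersurface. Moreover, the bound in [3, Theorem 1] only gets worse as $\sum_k\nu_k$ grows. This leads to the question of the present paper:

*At which breakdown points can these methods stall, and does the memory make a difference?*

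The following heuristic explains our answer. Near a breakdown point, the iterates tend to oscillate across the surface $H=0$. Two opposite steps $t$ and $-t$ move $x$ by approximately $-t^2JF$, and so they decrease $f$ by approximately $t^2P\|F\|^2$. The memory returns this gain to the line search, which then accepts longer steps. When the feedback is strong enough, the oscillation grows and the method escapes.

Let $\bar\rho=\rho/\sigma_{min}^2$, where $\sigma_{min}$ is the lower bound on $|\sigma_k|$. Our results concern the methods as they are, with $F$ twice continuously differentiable.

1. For both rules, every limit point with $F\neq0$ of a bounded run satisfies $H=0$, $Q\ge-\bar\rho$ and
$$P\le\max\left\{-Q,\ \frac{(1-\beta)Q+\bar\rho}{\beta+\beta^2m}\right\}\tag{3}$$
(Theorem 1).

2. For both rules, the coefficient $\beta+\beta^2m$ is sharp. Let $F$ be affine and nonsingular, and consider a breakdown point with $P>\bar\rho$ and $(\beta+\beta^2m)P<(1-\beta)Q+\beta^2\bar\rho$. If the forcing terms are small and the range of scalings is wide enough, suitable $\sigma_k$ keep the iterates near this point forever (Theorem 2).

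3. Suppose that the conditions in item 1 fail uniformly on a bounded level set and that $\theta_k$ decays geometrically. Then (AVG) with any $\eta>0$ reaches $f(x_k)\le\epsilon$ in $\mathcal O(|\log(\epsilon)|)$ evaluations (Theorem 3). With $\eta=0$, a power of $1/\epsilon$ may be needed, even for a $2\times2$ linear system (Theorem 4).

The negative results are worst-case statements over $\sigma_k$. We do not claim them for the particular spectral formula used in [3,5].

### 1.2 Related Literature

The convergence theorems in [2,3,5], and those of Papini, Porcelli and Sgattoni [8] for a related line search, conclude that $F^TJF=0$ at limit points. This yields a solution when the symmetric part of $J$ is definite. The logarithmic complexity bounds in [3] assume strong monotonicity. Meli et al. [7] give sufficient conditions for $F(x_k)\to0$ that also address indefinite Jacobians, but these involve the stepsizes produced along the run.

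Indefinite problems are usually treated by enlarging the set of directions, as in the secant acceleration of [1] or the steepest descent-like methods of [11]. Li and Fukushima [6] used differences of residuals to approximate $\nabla f=JF$ for symmetric systems. For linear systems, Simoncini and Szyld [10] used positivity of the square of the matrix to exclude stagnation of GMRES. The second-order drift created by opposite steps is the idea behind the stepsize schedules of Shugart and Altschuler [9] for min-max problems. Those schedules are prescribed in advance, while here the line search must sustain the oscillation by itself.

We are not aware of an earlier second-order condition for the limit points of DF-SANE or N-DF-SANE, nor of an exact threshold relating their memory to the backtracking factor.

### 1.3 Contents

Section 2 establishes the condition on limit points, and Section 3 shows that it is sharp. Section 4 compares the evaluation complexity with and without memory. Section 5 applies the results to symmetric systems and to the parameters used in [3].

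### 1.4 Notations

All norms are Euclidean or spectral. We write $F_k=F(x_k)$, $u_k=|t_k|$ and $h(x)=\langle\nabla f(x),F(x)\rangle=F(x)^TJ(x)F(x)$.

## 2 Limit Points of the General Class

We restate Algorithm 1 of [3] in terms of the signed stepsize.

> **Algorithm 1.**
>
> **Step 0.** Choose $x_0\in\mathbb R^n$, $\beta\in(0,1)$, $\rho>0$, $0<\sigma_{min}\le\sigma_{max}$, and positive numbers $\theta_k$ with $\theta:=\sum_k\theta_k<+\infty$. Set $k:=0$.
>
> **Step 1.** If $F_k=0$, stop. Otherwise, choose $\nu_k\ge0$ and $\sigma_k$ with $|\sigma_k|\in[\sigma_{min},\sigma_{max}]$.
>
> **Step 2.** Let $t_k$ be the first $t$ in the list $\sigma_k,-\sigma_k,\beta\sigma_k,-\beta\sigma_k,\beta^2\sigma_k,\dots$ that satisfies (1).
>
> **Step 3.** Set $x_{k+1}=x_k-t_kF_k$, $k:=k+1$, and return to Step 1.

Since $\theta_k>0$, Step 2 terminates and $u_k>0$. Asymptotic statements refer to runs that do not stop. We use three assumptions:

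**A1** $F$ is twice continuously differentiable.

**A2** The iterates belong to a compact set $\mathcal L$.

**A3** $\|x_{k+1}-x_k\|\to0$.

The following notion treats all memory rules at once.

**Definition 1** A run has *lag* $m\ge0$ if there are integers $k_0\ge p\ge1$ and weights $w_0,\dots,w_p\ge0$, with $\sum_iw_i=1$ and $\sum_i iw_i=m$, such that

$$f_k+\nu_k\ge\sum_{i=0}^pw_if_{k-i}\qquad\text{for all }k\ge k_0.\tag{4}$$

Every run has lag $0$. Define $R_k=f_k+\nu_k$ and $G_k=R_k+\theta_k-f_{k+1}$. By (1),

$$G_k\ge\frac{\rho}{\sigma_{max}^2}u_k^2f_k=\frac{\rho}{2\sigma_{max}^2}\|x_{k+1}-x_k\|^2.\tag{5}$$

The first two parts of the next lemma use standard arguments [3,4].

**Lemma 1** *Suppose that A1 holds.*

*(a) Under (MAX) or (AVG), we have $f_k\le f_0+\theta$ for all $k$, and A2 implies A3.*

*(b) If $\sum_k\nu_k<+\infty$, then A3 holds.*

*(c) Rule (MAX) has lag $M-1$. Rule (AVG) has every lag $m'<\eta/(1-\eta)$, with $k_0$, $p$ and the weights depending only on $m'$ and $\{\eta_k\}$.*

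*Proof* (a) Under (AVG),

$$R_{k+1}=f_{k+1}+\eta_kG_k=R_k+\theta_k-(1-\eta_k)G_k.\tag{6}$$

Hence $f_k\le R_k\le f_0+\theta$ and $\sum_kG_k<+\infty$. Then A3 follows from (5).

Under (MAX), $R_{k+1}\le R_k+\theta_k$. Thus $R_k\le f_0+\theta$, and $R_k$ converges to some $R_*$. Choose $l(k)\in[k-M+1,k]$ with $f_{l(k)}=R_k$. We claim that $f_{l(k)-j}\to R_*$ for each fixed $j\ge0$. This is clear for $j=0$. If it holds for $j$, then $G_{l(k)-j-1}\to0$, and (5) together with the uniform continuity of $f$ on $\mathcal L$ gives it for $j+1$. Every $k$ equals $l(k+M)-j$ for some $j\in\{1,\dots,M\}$. Therefore $f_k\to R_*$ and $G_k\to0$, which gives A3.

(b) By telescoping, $\sum_kG_k\le f_0+\sum_k\nu_k+\theta$, and (5) applies.

(c) For (MAX), take $w_{M-1}=1$. For (AVG), choose $p$ and $\eta'\in[0,\eta)$ with $\eta'+\dots+(\eta')^p=m'$. For large $k$ we have $\eta_k\ge\eta'$, so (6) and $G_k\geq 0$ give $R_{k+1}\ge(1-\eta')f_{k+1}+\eta'R_k$. Iterating $p$ times and using $R_{k-p}\ge f_{k-p}$, we obtain (4) with $w_i=(1-\eta')(\eta')^i$ for $i<p$ and $w_p=(\eta')^p$. These weights have mean $m'$. □

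For $F(x)\ne0$, let

$$\Delta_m(x)=(\beta+\beta^2m)P(x)-(1-\beta)Q(x)-\bar\rho,$$

$$\chi_m(x)=\max\Big\{|H(x)|,\ -Q(x)-\bar\rho,\ \min\{P(x)+Q(x),\,\Delta_m(x)\}\Big\}.$$

Then $\chi_m\ge0$, and $\chi_m(x)=0$ exactly when $H(x)=0$, $Q(x)\ge-\bar\rho$ and (3) holds. Since $d$ is a unit vector, $H$, $P$ and $Q$ are bounded on $\{x\in\mathcal L: F(x)\ne0\}$.

Our next lemma gives local expansions that remain uniform as the residual tends to zero.

**Lemma 2** *Suppose that A1 holds and that $\mathcal L$ is compact. For each $\omega\in(0,1)$ there is $\delta>0$ with the following property. If $z\in\mathcal L$, $r=\|F(z)\|>0$, $\|x-z\|\le\delta r$ and $|t|\le\delta/\beta$, then*

$$r^2/4\le\|F(x)\|^2\le(1+\omega)r^2,\qquad|h(x)/r^2-H(z)|\le\omega,\tag{7}$$

$$\big|f(x-tF(x))-f(x)+th(x)-\tfrac12Q(z)r^2t^2\big|\le\tfrac12\omega r^2t^2,\tag{8}$$

$$\big|h(x-tF(x))-h(x)+(P(z)+Q(z))r^2t\big|\le\omega r^2|t|.\tag{9}$$

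*Proof* The matrices $J$ and $\nabla^2f$ are bounded and uniformly continuous on a compact neighborhood of $\mathcal L$, and $r$ is bounded. Every point $y$ on the segment from $x$ to $x-tF(x)$ satisfies $\|y-z\|=\mathcal O(\delta r)$. Hence, as $\delta\to0$, the differences $(F(y)-F(z))/r$, $J(y)-J(z)$ and $\nabla^2f(y)-\nabla^2f(z)$ tend to zero uniformly in $z$. This gives (7), and Taylor's formula gives (8). Finally, (9) follows from the Mean Value Theorem and the identity $\nabla h=\big(\nabla^2f+(J^T)^2\big)F$. □

The main estimate says that, where $\chi_m>0$, a sequence of small steps is dominated by its last few terms.

**Lemma 3** *Suppose that A1 and A2 hold, that the run has lag $m$, and let $c>0$. There are $\delta\in(0,\sigma_{min})$ and $B\ge2$ with the following property. Let $z\in\mathcal L$ satisfy $F(z)\ne0$ and $\chi_m(z)\ge c$. Let $i\ge k_0$ and $j\ge i+p$, and assume that*

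$$\|x_k-z\|\le\delta\|F(z)\|\quad\text{and}\quad u_k\le\delta\qquad\text{for }i\le k\le j.$$

*Then*

$$\sum_{k=i+p}^ju_k^2\le B\sum_{k=j-p}^ju_k^2.\tag{10}$$

*Proof* Take $\delta<\min\{\omega,\sigma_{min}\}$ as in Lemma 2, for an $\omega$ to be fixed at the end. The letter $C$ denotes constants that depend only on $c,\beta,\bar\rho,m,p$ and the bounds on $|P|$ and $|Q|$. Write $P,Q$ for the values at $z$, and set

$$r=\|F(z)\|,\qquad a=Q+\bar\rho,\qquad b=P+Q,\qquad h_k=\frac{h(x_k)}{r^2},\qquad D_k=\frac{f_k-f_{k+1}}{r^2}.$$

*Step I: the last rejected trial.* Since $u_k<\sigma_{min}$, both values $t=\pm u_k/\beta$ violate (1). Taking the one with $th_k\ge0$ and using (7) and (8), we obtain

$$\frac{\nu_k}{r^2}+\frac{u_k|h_k|}{\beta}\le\frac{a+C\omega}{2\beta^2}\,u_k^2.\tag{11}$$

Thus $-a\le C\omega$ and $|h_k|\le Cu_k$. By (7), also $|H(z)|\le C\omega$. For small $\omega$, the hypothesis $\chi_m(z)\ge c$ therefore forces

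$$b\ge c\qquad\text{and}\qquad\Delta_m(z)=\beta^2mP+\beta b-a\ge c.\tag{12}$$

Moreover, $(1+\beta^2m)P=\Delta_m(z)+(1-\beta)b+\bar\rho\ge c$, so $P$ is bounded away from zero.

*Step II: two telescoping inequalities.* By (9), $h_{k+1}=h_k-(b+e_k)t_k$ with $|e_k|\le\omega$. Let $E_k=h_k^2/(2b)\ge0$. Squaring, and using $|h_k|\le Cu_k$, we get $E_{k+1}\le Cu_k^2$ and

$$t_kh_k\ge\frac{b-C\omega}2u_k^2+E_k-E_{k+1}.\tag{13}$$

By (8), $D_k\ge t_kh_k-\frac12(Q+\omega)u_k^2$. Consequently,

$$D_k\ge\frac{P-C\omega}2u_k^2+E_k-E_{k+1},\tag{14}$$

where $P-C\omega\ge0$ for small $\omega$.

*Step III: the memory.* Let $W_l=w_l+\dots+w_p$, so that $\sum_{l=1}^pW_l=m$. Inequality (4) reads $\nu_k/r^2\ge\sum_{l=1}^pW_lD_{k-l}$. Hence (11) gives, for $i+p\le k\le j$,

$$\sum_{l=1}^pW_lD_{k-l}+\frac{t_kh_k}\beta\le\frac{a+C\omega}{2\beta^2}u_k^2.\tag{15}$$

Denote by $S$ and $S'$ the sums on the left and on the right of (10). From (13),

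$$\sum_{k=i+p}^jt_kh_k\ge\frac{b-C\omega}2S-E_{j+1}\ge\frac{b-C\omega}2S-CS'.$$

From (14), for $1\le l\le p$,

$$\sum_{k=i+p}^jD_{k-l}\ge\frac{P-C\omega}2(S-S')-E_{j-l+1}\ge\frac{P-C\omega}2S-CS'.$$

Summing (15) over $k$ and multiplying by $2\beta^2$, we conclude that

$$\big(\beta^2mP+\beta b-a-C\omega\big)S\le CS'.$$

Fix $\omega$ so small that, in addition, $C\omega\le c/2$. Then (10) follows from (12). □

We now remove the hypothesis on the position of the iterates.

**Lemma 4** *Suppose that A1 and A2 hold, that the run has lag $m$, and let $c>0$. There are $\delta_1>0$, $B_1\ge1$ and $\lambda\in(0,1)$ with the following property. If $i\ge k_0$, $\chi_m(x_i)\ge c$ and $u_k\le\delta_1$ for $i\le k\le j$, then $\|F_{j+1}\|\ge\|F_i\|/2$ and*

$$u_k\le B_1\lambda^{j-k}\max_{j-p\le l\le j}u_l\qquad\text{for }i+p\le k\le j.\tag{16}$$

*Proof* With $\delta$ and $B$ from Lemma 3, set

$$\lambda=(1-1/B)^{1/(2p+2)},\qquad B_1=\sqrt{2B(p+1)},\qquad\delta_1=\frac{\delta}{2p+2B_1/(1-\lambda)}.$$

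Let $\mathcal B$ be the closed ball with center $x_i$ and radius $\delta\|F_i\|$. Assume first that $x_i,\dots,x_j\in\mathcal B$, and write $S_l=\sum_{k=i+p}^lu_k^2$. For $i+2p<l\le j$, Lemma 3 with $z=x_i$ gives $S_l\le B(S_l-S_{l-p-1})$, that is,

$$S_{l-p-1}\le(1-1/B)S_l.$$

Applying this inequality $\lfloor(j-k)/(p+1)\rfloor$ times, and then (10), we obtain

$$u_k^2\le S_k\le2\lambda^{2(j-k)}S_j\le B_1^2\lambda^{2(j-k)}\max_{j-p\le l\le j}u_l^2.$$

This is (16). By (7) and (16),

$$\|x_{j+1}-x_i\|\le2\|F_i\|\sum_{k=i}^ju_k\le2\|F_i\|\,\delta_1\Big(p+\frac{B_1}{1-\lambda}\Big)=\delta\|F_i\|.$$

Thus $x_{j+1}\in\mathcal B$, and induction on $j$ justifies the initial assumption. The bound on $\|F_{j+1}\|$ follows from (7). □

**Theorem 1** *Suppose that A1–A3 hold and that the run has lag $m$. Then every limit point $x^*$ of $\{x_k\}$ satisfies*

$$F(x^*)=0\qquad\text{or}\qquad\chi_m(x^*)=0.$$

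*For (MAX) and (AVG), this holds under A1 and A2 alone, with $m$ given by (2).*

*Proof* Suppose that $r_*=\|F(x^*)\|>0$ and $\chi_m(x^*)=2c>0$. By continuity and A3, there is $i\ge k_0$ such that

$$\chi_m(x_i)\ge c,\qquad\|F_i\|\ge r_*/2,\qquad u_k\|F_k\|\le\delta_1r_*/4\quad\text{for all }k\ge i.$$

In particular, $u_i\le\delta_1$. If $u_i,\dots,u_j\le\delta_1$, then Lemma 4 gives $\|F_{j+1}\|\ge r_*/4$, and so $u_{j+1}\le\delta_1$. Hence (16) holds for every $j\geq i+p$. Letting $j\to+\infty$, we get $u_{i+p}=0$, which is impossible.

The last statement follows from Lemma 1. For (AVG) with $\eta>0$, we also let $m'\uparrow m$ and use that $\chi_{m'}(x^*)$ is continuous in $m'$. □

*Remark 1* By Lemma 1(b), the case $m=0$ covers every bounded run with summable $\{\nu_k\}$, which is the setting of [3], provided that A1 holds.

*Remark 2* If $J(x^*)$ is symmetric, then $P(x^*)\|F(x^*)\|^2=\|\nabla f(x^*)\|^2$. At a limit point with $F(x^*)\ne0$, Theorem 1 therefore gives

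$$\|\nabla f(x^*)\|^2\le\|F(x^*)\|^2\max\left\{\bar\rho,\ \frac{(1-\beta)Q(x^*)+\bar\rho}{\beta+\beta^2m}\right\}.$$

Thus a long memory and a small $\rho$ control the whole gradient of $f$, although each iteration explores a single line.

## 3 Sharpness of the Threshold

The next theorem is a converse to Theorem 1 for both memory rules.

**Theorem 2** *Let $F(x)=Ax-y$ with $A$ nonsingular. Let $\nu_k$ be given by (MAX) or (AVG), with memory $m$, and let $\sigma_{max}\ge\sigma_{min}/\beta$. Suppose that $x^*$ is a breakdown point at which*

$$P>\bar\rho\qquad\text{and}\qquad(\beta+\beta^2m)P<(1-\beta)Q+\beta^2\bar\rho.\tag{17}$$

*Then, for each neighborhood $U$ of $x^*$, there are a neighborhood $V$ of $x^*$ and $\xi>0$ with the following property. For every $x_0\in V$ with $h(x_0)\ne0$, and every forcing sequence with $\theta\le\xi\,h(x_0)^2$, there are admissible $\sigma_k$ for which all iterates belong to $U$.*

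*Proof* After scaling, we may assume that $F_*=F(x^*)$ has norm $1$. Write $P,Q$ for the values at $x^*$, so that $Q=\|AF_*\|^2$ and $b=P+Q>0$. Let $\omega>0$ be small, and set $\lambda=1-\omega$ and $\xi=\omega/b^2$. The constants in $\mathcal O(\cdot)$ below do not depend on $\omega$, $k$, $x_0$ or $\{\theta_k\}$.

*Step I: prescribed amplitudes.* Let $v_0=|h(x_0)|/b$, so that $\theta\le\omega v_0^2$. Define $v_k>0$ by

$$v_k^2=c_0\lambda^{2k}+\frac1\omega\sum_{j\ge0}\theta_j\lambda^{2|k-j|},$$

where $c_0\ge0$ is chosen to match the given $v_0$. Then

$$\lambda\le\frac{v_{k+1}}{v_k}\le\frac1\lambda,\qquad\theta_k\le\omega v_k^2,\qquad\sum_kv_k^2\le\frac{3v_0^2}{1-\lambda^2}.\tag{18}$$

Take $V$ so small that $\sum_kv_k^2\le\omega^4$ and $\|F_0-F_*\|\le\omega^2$.

*Step II: the trajectory.* We construct steps $t_k$ inductively so that, with $\tau_k=t_0+\dots+t_{k-1}$,

$$|h(x_k)|=bv_k,\qquad|\tau_k|\le\omega,\qquad u_k\le3v_k.\tag{19}$$

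For $\|tA\|\le1/2$ we have $\|\log(I-tA)+tA\|\le\|tA\|^2$, and all these matrices commute. Therefore, if $u_j\le3v_j$ for $j<k$, then

$$F_k=\prod_{j<k}(I-t_jA)F_0=e^{-\tau_kA+Z_k}F_0,\qquad\|Z_k\|=\mathcal O(\omega^4).$$

Whenever, in addition, $|\tau_k|\le2\omega$, it follows that

$$F_k=F_*-\tau_kAF_*+\mathcal O(\omega^2),\qquad h(x_k)=-b\tau_k+\mathcal O(\omega^2).\tag{20}$$

Suppose that $x_k$ has been constructed, and let $s$ be the sign of $h(x_k)$. For $0\le u\le3v_k$,

$$s\,h(x_k-suF_k)=bv_k-(b+\mathcal O(\omega))u.$$

By the Intermediate Value Theorem, this equals $-bv_{k+1}$ for some $u_k=(2+\mathcal O(\omega))v_k$. Set $t_k=su_k$. Then $|h(x_{k+1})|=bv_{k+1}\le b\omega^2$ and $|\tau_{k+1}|\le2\omega$. Now (20), applied at $k+1$, gives $|\tau_{k+1}|=\mathcal O(\omega^2)$, which is at most $\omega$. This proves (19). By (20), $x_k\in U$ for all $k$ when $\omega$ is small.

*Step III: the nonmonotone terms.* Since $F$ is affine,

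$$f(x_k-tF_k)=f_k-th(x_k)+\tfrac12t^2\|AF_k\|^2.\tag{21}$$

Consequently,

$$f_k-f_{k+1}=(2b-2Q+\mathcal O(\omega))v_k^2=(2P+\mathcal O(\omega))v_k^2>0.\tag{22}$$

Under (MAX), $\nu_k$ is therefore a sum of at most $M-1$ preceding decreases. Under (AVG),

$$\nu_k\le\sum_{l=1}^k\eta^l(f_{k-l}-f_{k-l+1}+\theta_{k-l}).$$

In both cases, (18) and (22) give

$$\nu_k+\theta_k\le(2mP+\mathcal O(\omega))v_k^2.\tag{23}$$

*Step IV: the line search selects $t_k$.* As $u_k<\sigma_{min}$, we can write $t_k=\beta^\ell\sigma_k$ with an integer $\ell\ge1$ and $|\sigma_k|\in[\sigma_{min},\sigma_{min}/\beta]$. For this $\sigma_k$,

$$\rho(t_k/\sigma_k)^2f_k\le(2\bar\rho+\mathcal O(\omega))v_k^2.$$

By (22) and $P>\bar\rho$, the step $t_k$ satisfies (1).

Every earlier trial has $|t|\ge u_k/\beta$. By (21), it is rejected if $\varphi(|t|)>\nu_k+\theta_k$, where

$$\varphi(u)=-u|h(x_k)|+\tfrac12u^2\big(\|AF_k\|^2+\beta^2\bar\rho\|F_k\|^2\big).$$

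We have

$$\varphi(u_k/\beta)=\frac2{\beta^2}\big(Q+\beta^2\bar\rho-\beta b+\mathcal O(\omega)\big)v_k^2.$$

The second inequality in (17) says that $Q+\beta^2\bar\rho-\beta b>\beta^2mP$. By (23), $\varphi(u_k/\beta)>\nu_k+\theta_k$ for small $\omega$. Since $\varphi$ is convex and $\varphi(0)=0$, the same holds for all larger arguments. Hence Step 2 of Algorithm 1 returns $t_k$. □

*Remark 3* For affine $F$ we have $Q\ge0$. Among the breakdown points with $P>\bar\rho$, Theorems 1 and 2 thus give the same threshold, except for the factor $\beta^2$ in front of $\bar\rho$. This difference vanishes as $\rho\to0$. We make no claim of sharpness for the term $-Q$ in (3).

## 4 Evaluation Complexity With and Without Memory

Lemma 4 shows that small steps grow. For a rate of convergence, we must also prevent a large step from being followed by a tiny one. Averaging has this effect.

**Theorem 3** *Suppose that A1 holds and that $\mathcal L=\{x:f(x)\le f_0+\theta\}$ is bounded. Let $\nu_k$ be given by (AVG) with $\eta>0$, and let $c>0$. There are $N\geq 1$ and $\zeta\in(0,1)$, independent of $\{\sigma_k\}$ and $T$, such that the following holds. If $F_k\neq0$ and $\chi_m(x_k)\ge c$ for all $k<T$, then each of these iterations uses at most $N$ evaluations of $F$, and*

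$$f_T\le(1-\zeta)^Tf_0+\sum_{j=0}^{T-1}(1-\zeta)^{T-1-j}\theta_j.\tag{24}$$

*In particular, if $\theta_k=\theta_0\gamma^k$ with fixed $\theta_0>0$ and $\gamma\in(0,1)$, then $\mathcal O(|\log(\epsilon)|)$ evaluations suffice to generate $x_k$ with $f(x_k)\le\epsilon$ or $\chi_m(x_k)<c$.*

*Proof* By Lemma 1(a), the iterates belong to $\mathcal L$. Since $P$ is bounded, there is $m'<m$ such that $\chi_m\ge c$ implies $\chi_{m'}\ge c/2$ on $\mathcal L$. We use Lemma 4 with the lag $m'$ and the constant $c/2$. We also increase $k_0$ so that $\eta_k\ge\eta/2$ for $k\ge k_0$.

Let $L$ be a bound on $\|\nabla^2f\|$ and $\|J\|$ over the compact set $\{x-tF(x):x\in\mathcal L,\ |t|\le\sigma_{max}\}$. Then

$$f_{k+1}\le\Lambda f_k,\qquad\Lambda=(1+L\sigma_{max})^2.$$

If $u_k<|\sigma_k|$, the rejection of $\pm u_k/\beta$ gives $\nu_k+\theta_k<(L+\bar\rho)(u_k/\beta)^2f_k$. Hence, in all cases,

$$u_k\ge\min\left\{\sigma_{min},\ \beta\sqrt{\frac{\nu_k+\theta_k}{(L+\bar\rho)f_k}}\right\}.\tag{25}$$

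In particular, $u_k\ge\hat u$ for $k\le k_0$, with some $\hat u>0$ independent of $\{\sigma_k\}$. For $k\ge k_0$, (5) yields

$$\nu_{k+1}=\eta_kG_k\ge\frac{\eta\rho}{2\sigma_{max}^2\Lambda}\,u_k^2f_{k+1}.$$

Together with (25) and $u_k\le\sigma_{max}$, this gives a constant $c_1\in(0,1)$ such that

$$u_{k+1}\ge c_1u_k\qquad\text{for }k_0\le k<T-1.\tag{26}$$

Consider $j\in(k_0,T)$ with $u_j\le\delta_1$. Let $i\ge k_0$ be the smallest index such that $u_i,\dots,u_j\le\delta_1$. By (26), $u_i\ge\underline u:=\min\{\hat u,c_1\delta_1\}$. If $j<i+p$, then $u_j\ge c_1^p\underline u$. Otherwise, (16) and (26) give

$$c_1^p\underline u\le u_{i+p}\le B_1\max_{j-p\le l\le j}u_l\le B_1c_1^{-p}u_j.$$

Therefore $u_j\ge u_{min}:=c_1^{2p}\underline u/B_1$ for all $j<T$, and we can take

$$N=2+2\,\frac{\log(u_{min}/\sigma_{max})}{\log(\beta)}.$$

Finally, let $c_2=\rho u_{min}^2/\sigma_{max}^2$. We have $G_k\ge c_2f_k$ and $G_k\ge R_k-\Lambda f_k$, and so $G_k\ge c_2R_k/(c_2+\Lambda)$. By (6),

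$$R_{k+1}\le(1-\zeta)R_k+\theta_k,\qquad\zeta=\frac{(1-\eta)c_2}{c_2+\Lambda}.$$

Since $f_T\le R_T$ and $R_0=f_0$, this proves (24). For geometric $\theta_k$, the right-hand side of (24) decays geometrically in $T$. □

*Remark 4* If $\chi_m$ is bounded away from zero on $\{x\in\mathcal L:F(x)\neq0\}$, then Theorem 3 bounds the cost of reaching $f(x_k)\le\epsilon$. Strong monotonicity, assumed in [3, Section 4], is a special case, because it bounds $H$ away from zero.

The next result shows that the hypothesis $\eta>0$ cannot be dropped. The method in it is Algorithm 3 of [3].

**Theorem 4** *Let $F(x)=(x^{(1)},-x^{(2)})$, $x_0=(1,1)$ and $\nu_k\equiv0$. Let $\beta\in[0.8,1)$, $\sigma_{min}=0.1$, $\sigma_{max}\ge0.6$, $\rho\le10^{-3}$ and $\theta_k=\theta_0\gamma^k$ with $\gamma\in(0,1)$. Then $\chi_0\ge1/2$ wherever $F\ne0$, so every run converges to the solution. However, there are $\bar\theta,q>0$, depending only on $\gamma$, such that for each $\theta_0\le\bar\theta$ some admissible $\sigma_k$ give*

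$$f(x_k)\ge e^{-6}(k+1)^{-q}\qquad\text{for all }k\ge0.$$

*Proof* Here $P=Q=1$ and $\Delta_0=2\beta-1-\bar\rho\ge1/2$. The first claim follows from Theorem 1.

We will only use steps with $|t_k|<1$, so both coordinates stay positive. Define

$$y_k=\tfrac12\log\big(x_k^{(1)}/x_k^{(2)}\big),\qquad\tau_k=\tanh(y_k),\qquad\pi_k=x_k^{(1)}x_k^{(2)}\le f_k.$$

A direct computation gives

$$y_{k+1}=y_k-\operatorname{artanh}(t_k),\qquad\pi_{k+1}=(1-t_k^2)\pi_k,\qquad H(x_k)=\frac{2\tau_k}{1+\tau_k^2}.$$

Moreover, (1) becomes

$$(1+\rho/\sigma_k^2)\,t^2-2tH(x_k)\le\theta_k/f_k.\tag{27}$$

We choose $\sigma_k$ according to two cases.

*Case I: $|\tau_k|<0.1$.* Take $\sigma_k=1/2$. Either $u_k=1/2$, or the rejection of $\pm u_k/\beta$ gives $u_k\ge2\beta|H(x_k)|/(1+4\rho)$. In both situations $u_k\ge3|\tau_k|$. Thus $z_k=\operatorname{artanh}(u_k)\ge3|y_k|$, and

$$2|y_k|\le\tfrac23z_k\le|y_{k+1}|<0.7,\qquad|\tau_{k+1}|\le0.6.\tag{28}$$

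On the other hand, (27) gives $u_k\le4|\tau_k|+\sqrt{\theta_k/f_k}$, so

$$|\tau_{k+1}|\le|\tau_k|+u_k\le5|\tau_k|+\sqrt{\theta_k/f_k}.\tag{29}$$

*Case II: $0.1\le|\tau_k|\le0.6$.* Take $\sigma_k=\tau_k$. For $t=\sigma_k$, the left-hand side of (27) is at most $\rho-\tau_k^2<0$. Hence $t_k=\tau_k$ and $y_{k+1}=0$.

Since $y_0=0$ and $u_k>0$, (28) shows that the run splits into finite cycles $n_j\le k<n_{j+1}$, with $n_0=0$. Each cycle starts at $y=0$, consists of steps of Case I, and ends with one step of Case II. By (28), the numbers $z_k=\operatorname{artanh}(u_k)$ in one cycle add up to at most $\frac32\cdot1.4+0.7<3$. As $1-t_k^2\ge e^{-2z_k}$, we obtain

$$f_k\ge\pi_k\ge e^{-6(j+1)}\qquad\text{for }n_j\le k<n_{j+1}.\tag{30}$$

By (29) and (30), reaching Case II in cycle $j$ requires

$$0.1\le5^{\,n_{j+1}-n_j}\big(\theta_0\gamma^{n_j}e^{6(j+1)}\big)^{1/2}.$$

Taking logarithms, we get

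$$n_{j+1}\ge(1+2g)n_j-2j+K,\qquad g=\frac{\log(1/\gamma)}{4\log 5},$$

where $K$ depends only on $\theta_0$ and tends to $+\infty$ as $\theta_0\to0$. Choose $\bar\theta$ so that $K\ge\max\{g,2/g\}$. By induction, $gn_j\ge2j$ and $n_{j+1}\ge(1+g)n_j+K$. Therefore $n_j+1\ge(1+g)^j$, and (30) gives the result with $q=6/\log(1+g)$. □

On this problem, the memoryless method may need $\Omega(\epsilon^{-1/q})$ iterations. By Theorem 3, any $\eta>0$ reduces the worst case to $\mathcal O(|\log(\epsilon)|)$ evaluations.

## 5 Symmetric Systems and Illustrative Examples

Symmetric Jacobians arise when $F$ is a gradient, and they are indefinite at saddle points. Define

$$\kappa_m=2\beta-1+\beta^2m=\beta^2(1+m)-(1-\beta)^2.$$

**Corollary 1** *Suppose that A1 holds, that $J$ is $L_J$-Lipschitz continuous, and that $\mathcal L=\{x:f(x)\le f_0+\theta\}$ is bounded. Assume that, on $\mathcal L$, $J$ is symmetric with singular values at least $\mu>0$. Let $\bar r=\sqrt{2(f_0+\theta)}$, and let $\nu_k$ be given by (MAX) or (AVG) with memory $m$. If*

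$$\kappa_m\mu^2>\bar\rho+(1-\beta)L_J\bar r\qquad\text{and}\qquad2\mu^2>\min\{2\bar\rho,\,L_J\bar r\},\tag{31}$$

*then $F(x_k)\to0$ for all admissible $\sigma_k$. Under (AVG) with $\eta>0$ and geometric $\theta_k$, the method reaches $f(x_k)\le\epsilon$ in $\mathcal O(|\log(\epsilon)|)$ evaluations.*

*Proof* On $\mathcal L$ we have $P=\|Jd\|^2\ge\mu^2$ and $|Q-P|\le L_J\bar r$. Hence

$$\Delta_m\ge\kappa_m\mu^2-(1-\beta)L_J\bar r-\bar\rho>0,$$

$$\max\{P+Q,\,-Q-\bar\rho\}\ge\max\{2\mu^2-L_J\bar r,\ (\mu^2-\bar\rho)/2\}>0.$$

Thus $\chi_m$ is bounded away from zero, and Theorems 1 and 3 apply. □

The set $\mathcal L$ does not depend on $m$. So, for any $\beta$ and any $\rho<\sigma_{min}^2\mu^2$, condition (31) holds for every sufficiently long memory. For linear systems we obtain the exact threshold.

**Corollary 2** *Let $F(x)=Ax-y$, where $A$ is symmetric and indefinite, with smallest singular value $\mu>0$. Consider (MAX) or (AVG) with memory $m$, and let*

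$$\beta_*=\frac1{1+\sqrt{1+m}}.$$

*(a) If $\beta>\beta_*$ and $\bar\rho<\kappa_m\mu^2$, then every run converges to the solution.*

*(b) If $\beta\le\beta_*$, $\bar\rho<\mu^2$ and $\sigma_{max}\ge\sigma_{min}/\beta$, then there is a nonempty open set of starting points with the following property. From each of them, and for every forcing sequence with sufficiently small sum, some admissible $\sigma_k$ give $\inf_kf(x_k)>0$.*

*Proof* Note that $\kappa_m>0$ if and only if $\beta>\beta_*$. Part (a) is Corollary 1 with $L_J=0$. For (b), a breakdown point exists because $A$ is indefinite and nonsingular. At this point $P=Q\ge\mu^2>\bar\rho$ and $\kappa_mP\le0<\beta^2\bar\rho$. Thus (17) holds, and Theorem 2 applies. □

For rule (MAX), the threshold is $\beta_*=1/(1+\sqrt M)$. Without memory it is $1/2$, the value of $\beta$ used in the experiments of [3]. Those experiments take $\rho=10^{-4}$ and $\sigma_{min}=0.1$, so that $\bar\rho=10^{-2}$. Table 1 shows the resulting guarantees.

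| Method in [3] | $m$ | $\kappa_m$ | Symmetric indefinite linear systems |
|---|---|---|---|
| NM1 ($\nu_k\equiv0$) | $0$ | $0$ | can stall whenever $\mu>0.1$, as in Corollary 2(b) |
| N-DF-SANE ($\eta=0.85$) | $17/3$ | $17/12$ | always converges if $\mu\ge0.085$ |
| DF-SANE ($M=10$) | $9$ | $9/4$ | always converges if $\mu>1/15$ |

**Table 1** Worst-case behavior over all admissible $\sigma_k$, with the line search parameters of [3].

*Example 1* In [3, Remark 5], the mapping $F(x)=(\sin^2x^{(1)},\,x^{(2)}-1)$ and the point $x^*=(3\pi/4,\,3/2)$ are used to show that $\psi$ can vanish away from the solutions. At this point $J=\operatorname{diag}(-1,1)$ and $P=Q=1$, so $\Delta_m=\kappa_m-\bar\rho$. By Theorem 1, $x^*$ is not a limit point of any bounded run of DF-SANE or N-DF-SANE with the parameters of Table 1.

*Example 2* Symmetry is not essential. Let $F(x)=Ax-y$, and suppose that $d^TA^2d\ge\mu^2>0$ for all unit vectors $d$. Then $A$ is nonsingular, $P\ge\mu^2$ and $0\le Q\le\|A\|^2$. The conclusions of Corollary 1 therefore hold as soon as $(\beta+\beta^2m)\mu^2>(1-\beta)\|A\|^2+\bar\rho$. For any fixed $\beta$ and $\rho$, a long enough memory achieves this.

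## 6 Conclusion

For twice continuously differentiable mappings, we showed that bounded runs of DF-SANE and N-DF-SANE can only accumulate at solutions or at breakdown points satisfying the second-order condition (3). The two memory rules enter this condition through the same number, their mean lag $m$, and the coefficient $\beta+\beta^2m$ is sharp over the admissible scalings. Memory therefore enlarges the class of systems that these methods are guaranteed to solve. When $\chi_m$ is bounded away from zero on a bounded level set and the forcing terms decay geometrically, averaging also gives logarithmic complexity, which can fail without memory.

Two questions are left open. We did not prove a rate for rule (MAX), and we did not determine whether the spectral choice of $\sigma_k$ admits a better threshold than the worst case found here.
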